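# Quantifying Masking Fault-Tolerance in Polynomial Time under Transition and Parity Fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castro, D'Argenio, Demasi and Putruele measure masking fault-tolerance by the expected number of milestones collected in a stochastic game against a transition-fair opponent. For systems that fail almost surely, they reduce this game to a finite one, which can be exponentially large. We show that, for all explicitly given finite systems with rational probabilities, the exact value and optimal strategies can be computed in deterministic polynomial time. No failure assumption is needed, the value may be infinite, the game may use weak transitions, and transition fairness may be combined with a parity condition. The algorithm makes one call to the recent polynomial-time solver for max-norm contractions. We also prove that the game is almost-sure failing exactly when its finite version is, which those authors left open. Finally, we show that imposing fairness on action labels instead of transitions makes the threshold problem NP-complete.

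## 1 Introduction

Redundancy lets a system hide faults from its users, but usually only for a while. To choose between two redundant designs, one has to know how much useful work each is expected to do before a fault becomes visible.

Castro, D'Argenio, Demasi and Putruele [12] formalize this quantity with a game on a nominal model and an implementation. A Refuter proposes transitions, a Verifier matches them and couples the resulting distributions, and designated actions, the *milestones*, earn rewards. The Refuter must be strongly fair towards every transition. Their main result [12, Thms. 3 and 4] concerns the *vertex snippet*, the finite game in which only extreme couplings are allowed. If the snippet fails almost surely under fairness, then the game is determined, it has the same value as the snippet, and this value is the greatest solution of a system of Bellman equations.

This result has two limitations. First, it gives no polynomial bound for computing the value. The snippet can be exponentially large, so even the recent polynomial-time algorithm for simple stochastic games [21, 18] does not provide one. Second, it excludes every system that has a chance of surviving forever, and for these systems the Bellman equations can give the wrong answer (Example 1). Two questions are also left open in [12]: whether almost-sure failure of the snippet implies that of the full game, and how to treat weak transitions.

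In this paper we remove both limitations and address both questions. More specifically, we allow any set of the Refuter's choices to be subject to strong fairness, in conjunction with any parity condition. For arbitrary finite models, the strong and the weak game are determined and have optimal memoryless strategies of a simple shape, for the Refuter wherever the value is finite. For explicitly given models with rational probabilities, these strategies and the exact values are computable in polynomial time.

Our algorithm relies on the solver for max-norm contractions of [21]. Suilen and Pérez [27] have used that solver for *discounted* robust Markov decision processes. In our setting there is no discount, values may be infinite, and fairness constrains whole strategies, so the work lies in finding a suitable contraction. We first replace fairness by a local choice between two modes, one of which may be used only finitely often. We then encode milestones, modes and priorities by stopping probabilities of different orders of magnitude, adapting an idea from [14, 8]. The estimates depend on the bit size of the extreme couplings and not on their number.

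In summary, Sec. 3 defines the games and Sec. 4 proves the main result (Theorem 2). That section also settles the question on almost-sure failure (Theorem 3) and computes the value of the strong game as a function of a small fault probability (Theorem 4). Sec. 5 shows that, unless P = NP, the polynomial bound does not extend to fairness on action labels (Theorem 5).

## 2 Preliminaries

We write $\mathcal D(S)$ for the set of distributions on a finite set $S$, and $\Delta_s$ for the Dirac distribution at $s$. The *couplings* of $\mu\in\mathcal D(S)$ and $\mu'\in\mathcal D(S')$ are the distributions on $S\times S'$ with marginals $\mu$ and $\mu'$. They form a polytope $\mathbb C(\mu,\mu')$. A *probabilistic transition system* (PTS) is a tuple $(S,\Sigma,\to,s_0)$, where $S$, $\Sigma$ and ${\to}\subseteq S\times\Sigma\times\mathcal D(S)$ are finite and every state has an outgoing transition.

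A *polytopal game* (cf. [10]) consists of:

- a set $V=V_{\mathsf R}\uplus V_{\mathsf V}$ of $n$ vertices, owned by the Refuter (he) and the Verifier (she);
- rewards $r:V\to\mathbb N_0$;
- for each $v$, a nonempty set $M_v\subseteq\mathcal D(V)$ of *moves*, which is a finite union of polytopes.

The extreme points of these polytopes form the finite set $X_v$ of *extreme moves*. The *snippet* of the game is obtained by replacing each $M_v$ with $X_v$.

A game is *rational* if each polytope is given as $\{Cy\mid Ty=d,\ y\ge0\}$ with rational $C,T,d$. All numbers are written in binary. Every extreme move is then the image of a basic solution. By standard results on linear programming [25], we can compute in polynomial time an integer $D$ such that the entries of each extreme move have a common denominator at most $D$. We can also find in polynomial time an extreme move that optimizes a given rational linear function.

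At a vertex $v$, its owner picks a move $p\in M_v$, and the next vertex is drawn from $p$. A *strategy* maps the history of vertices and moves to a discrete distribution on the available moves. A *play* is the resulting sequence $\rho=\rho_0\rho_1\ldots$ of vertices, and $\inf(\rho)$ is the set of vertices that occur in it infinitely often. The payoff is $f(\rho)=\sum_k r(\rho_k)\in[0,\infty]$.

A *fairness condition* is a measurable set of plays, which are called fair. A Refuter strategy is *fair from $v$* if, against every Verifier strategy, the play from $v$ is almost surely fair. The game is *determined at $v$* if

$$\sup_{\pi_{\mathsf V}}\ \inf_{\pi_{\mathsf R}\text{ fair from }v}\mathbb E_v^{\pi_{\mathsf V},\pi_{\mathsf R}}[f]\;=\;\inf_{\pi_{\mathsf R}\text{ fair from }v}\ \sup_{\pi_{\mathsf V}}\mathbb E_v^{\pi_{\mathsf V},\pi_{\mathsf R}}[f],$$

where $\inf\emptyset=\infty$. This quantity is then the *value* $\mathrm{val}(v)$, and a strategy attaining the outer supremum or infimum is *optimal*.

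A finite *Markov decision process* (MDP) is a family $Y=(Y_v)_{v\in V}$ of finite nonempty sets of moves, all controlled by one player. An *end component* is a nonempty $I\subseteq V$ such that every vertex of $I$ has a move supported in $I$, and the moves supported in $I$ make $I$ strongly connected. The end components of a Markov chain are called *bottom components*. We use three standard facts.

- **(M1)** Under every strategy, $\inf(\rho)$ is almost surely an end component [15, 5]. Given an end component $I$ and $t\in I$, one can select at each vertex of $I$ one move supported in $I$ so that $t$ is reachable from all of $I$ (follow shortest paths).
- **(M2)** Some deterministic memoryless strategy maximizes $\mathbb E_v[f]$. One may take a strategy that is discount-optimal for discount factors arbitrarily close to 1.
- **(M3)** Suppose $Z\subseteq V$ can be reached almost surely from $v$. Among the strategies that do so, a deterministic memoryless one minimizes the expected reward collected before $Z$. For rational data, both the supposition and the minimum are computable in polynomial time [16, 4].

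The following observation, versions of which appear in [10, 20], transfers these facts to polytopal games.

**Lemma 1.** *Fix two strategies and an initial vertex in a polytopal game. The play has the same law as the play under some strategy of the MDP $(X_v)_v$. If one player's strategy is memoryless, the sets $X_v$ at that player's vertices may be replaced by the singletons containing the mean moves of that strategy.*

*Proof.* Condition on a sequence of vertices that has positive probability and ends in $u$. The law of the next vertex is a countable average of elements of $M_u$, so it is a convex combination of $X_u$. Let the MDP strategy use its coefficients after that sequence. If the owner of $u$ plays a memoryless strategy, this law is the mean move at $u$. ∎

We also use the following theorem, due to OpenAI [21]. An exposition with proofs is given in [18, Thm. 4.1], and we follow the formulation in [27, Thm. 10].

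**Theorem 1 ([21]).** *Let $g:[-1,1]^n\to[-1,1]^n$ satisfy $\|g(x)-g(y)\|_\infty\le(1-2^{-j})\|x-y\|_\infty$. Suppose an oracle evaluates $g$ at dyadic points to any requested precision. Then a deterministic algorithm finds a dyadic point within max-norm distance $2^{-k}$ of the fixed point of $g$. Apart from the oracle's work, it uses a number of bit operations polynomial in $n+j+k$, including all query and answer bits.*

## 3 Masking Games and Fairness

*The strong game.* Let $A=(S,\Sigma,\to,s_0)$ be the nominal model. Let $A'=(S',\Sigma\uplus\mathcal F,\to',s_0')$ be the implementation, where $\mathcal F$ is the set of fault labels. Milestones are given by a function $\mathsf m:\Sigma\uplus\mathcal F\to\mathbb N_0$.

**Definition 1.** In the *strong masking game*, the Refuter owns the pairs in $S\times S'$ and an absorbing vertex $v_{\rm err}$. The initial vertex is $v_0=(s_0,s_0')$. The Verifier owns the *challenges* $(s,s',t)$, where $t$ is a transition of $A$ leaving $s$ or a transition of $A'$ leaving $s'$.

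At $(s,s')$, the Refuter moves to a challenge $(s,s',t)$ of his choice. The Verifier's moves there are:

1. for $t=(s\xrightarrow{a}\mu)$, the union of $\mathbb C(\mu,\mu')$ over all $s'\xrightarrow{a}{}'\mu'$;
2. for $t=(s'\xrightarrow{a}{}'\mu')$ with $a\in\Sigma$, the union of $\mathbb C(\mu,\mu')$ over all $s\xrightarrow{a}\mu$;
3. for $t=(s'\xrightarrow{a}{}'\mu')$ with $a\in\mathcal F$, the set $\mathbb C(\Delta_s,\mu')$.

If this set is empty, her only move is $\Delta_{v_{\rm err}}$. A challenge with label $a$ has reward $\mathsf m(a)$, and all other vertices have reward 0.

This is the game of [12], with each probabilistic vertex recorded as a move, and its snippet is their vertex snippet. It has polynomially many vertices. However, two uniform distributions on $k$ points already have $k!$ extreme couplings.

*The weak game.* Suppose $\Sigma$ contains a silent label $\tau$. Following [26], write $s\overset{a}{\Longrightarrow}\nu$ if $\nu$ is the law of the final state under a randomized scheduler that starts in $s$ and almost surely stops after a word in $\tau^*a\tau^*$ (in $\tau^*$ if $a=\tau$). The *weak masking game* is obtained by letting the unions in items 1 and 2 range over weak transitions. Rewards remain attached to challenges.

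**Lemma 2.** *Both masking games are polytopal games. If $A$ and $A'$ have rational probabilities, rational descriptions of both can be built in polynomial time.*

*Proof.* For the strong game, use the marginal equations. For the weak game, Turrini and Hermanns [28] construct in polynomial time a linear system in nonnegative flow variables that is solvable exactly when $s\overset{a}{\Longrightarrow}\nu$. In this system $\nu$ occurs only on the right-hand side. Treat $\nu$ as a vector of variables, and add variables $w\ge0$ whose marginals are $\nu$ and the challenged distribution. The Verifier's answers form the projection of this polyhedron onto $w$. The projection is bounded, so it is a polytope, and its emptiness is tested by linear programming. ∎

*Fairness.* We work with the following class of conditions.

**Definition 2.** A *live-parity condition* consists of priorities $c:V\to\mathbb N_0$ and sets $L(v)\subseteq\{u\mid\Delta_u\in M_v\}$ of *live successors*, with $L(v)=\emptyset$ for $v\in V_{\mathsf V}$. A nonempty set $I\subseteq V$ is *fair* if $L(v)\subseteq I$ for all $v\in I$ and $\max c(I)$ is even. A play $\rho$ is fair if $\inf(\rho)$ is fair.

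Dirac moves are always extreme, so the same condition applies to the snippet. By renumbering priorities while keeping their order and parity, we may assume $c<2n$.

The condition of [12], which we call *transition fairness*, has $c=0$ and makes all successors of Refuter vertices live. Another instance says that ordinary transitions are scheduled fairly and faults eventually cease: only non-fault challenges are live, fault challenges have priority 1, and all other vertices have priority 0.

Any condition given by a deterministic parity automaton on plays is covered too. One takes the product of the game with the automaton and sets $L=\emptyset$. Since the automaton is deterministic, the two games have the same strategies from a given initial vertex.

**Example 1.** Let $A$ have one state $s$ with a loop labelled $\mathtt{ok}$. The implementation has a vulnerable initial state 0 and a hardened state 1, both with $\mathtt{ok}$ loops, and a crashed state 2 with a loop labelled $\mathtt{bad}\in\Sigma$. For some $0<q<1/2$, it also has the transition

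$$0\xrightarrow{\mathtt{fault}}(1-2q)\Delta_0+q\Delta_1+q\Delta_2 .$$

The only milestone is $\mathtt{fault}$, with weight 1. Under transition fairness the Refuter must keep producing faults until state 0 is left, so the value is $1/(2q)$.

The error vertex is reached with probability $1/2$, so the theorems of [12] do not apply. Their conclusions fail as well. With a cap $\mathbf U\ge1/q$, the greatest solution of the Bellman equations is $1/(2q)+\mathbf U/2$ at $v_0$, while the least solution is 0. Moreover, no deterministic memoryless strategy is fair, because $(s,1)$ has two challenges and both lead back to $(s,1)$.

## 4 Computing the Level of Fault Tolerance

Fix a polytopal game with a live-parity condition. We first isolate a finite class of strategies, and then find an optimal pair in it by means of a contraction.

*Simple strategies.* The Refuter needs to randomize in only one way.

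**Definition 3.** A *simple* Verifier strategy $\alpha$ selects one extreme move at each of her vertices. A *simple* Refuter strategy $\beta$ selects one extreme move $e$ at each of his vertices $v$. If $L(v)=\emptyset$, he plays $e$. Otherwise $\beta$ also selects one of two modes:

- at a *committed* vertex he plays $e$;
- at a *mixing* vertex he plays $e$ with probability $1/2$, and otherwise moves to a uniformly chosen element of $L(v)$.

A nonempty set $I$ is *good* for $\beta$ if $r=0$ on $I$, no vertex of $I$ is committed, and $\max c(I)$ is even.

A simple pair induces a Markov chain $P_{\alpha\beta}$ on $V$. If all bottom components reachable from $v$ are good, let $J_{\alpha\beta}(v)$ be the expected payoff from $v$, which is then finite. Otherwise let $J_{\alpha\beta}(v)=\infty$. The next two lemmas show that $J$ accounts for arbitrary replies to a simple strategy.

**Lemma 3.** *Let $\beta$ be simple, and suppose that $y=\max_\alpha J_{\alpha\beta}(v)$ is finite. Then $\beta$ is fair from $v$, and $\mathbb E_v^{\pi,\beta}[f]\le y$ for every Verifier strategy $\pi$.*

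*Proof.* Consider the MDP with the moves $X_u$ at Verifier vertices and the mean move of $\beta$ at Refuter vertices. We claim that all its end components reachable from $v$ are good.

Suppose that $I$ is a reachable end component that is not good. Choose $t\in I$ that has positive reward or is committed. If there is none, choose $t$ of maximal priority in $I$, which is then odd. In either case, no subset of $I$ containing $t$ is good. Select moves on $I$ as in (M1), and outside $I$ select moves that follow a shortest path from $v$ to $I$. This extends to a simple $\alpha$. In $P_{\alpha\beta}$, the set $I$ is closed and has a bottom component that contains $t$ and is reachable from $v$. Hence $J_{\alpha\beta}(v)=\infty$, a contradiction.

A good end component $I$ is fair. Indeed, each $u\in I$ with $L(u)\ne\emptyset$ is mixing, so the support of its only move contains $L(u)$ and lies in $I$. By Lemma 1 and (M1), $\beta$ is fair from $v$. By Lemma 1 and (M2), $\mathbb E_v^{\pi,\beta}[f]$ is at most the expected payoff of some simple $\alpha$ against $\beta$, and this is $J_{\alpha\beta}(v)\le y$. ∎

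**Lemma 4.** *Let $\alpha$ be simple, and let $\pi$ be a Refuter strategy such that the play from $v$ under $(\alpha,\pi)$ is almost surely fair. Then $\mathbb E_v^{\alpha,\pi}[f]\ge\min_\beta J_{\alpha\beta}(v)$.*

*Proof.* We may assume that the expectation is finite. Consider the MDP with the move $\alpha(u)$ at Verifier vertices and the moves $X_u$ at Refuter vertices. Call an end component *quiet* if it is fair and has only zero rewards. The union of two intersecting quiet end components is quiet. Hence the union $Z$ of all of them is a disjoint union of maximal ones.

We first define $\beta$ on $Z$. In each maximal quiet component $I$, take a vertex $t$ of maximal priority and select moves as in (M1). Let $\beta$ use these moves and mix wherever $L(u)\ne\emptyset$. Since $I$ is fair, it is closed in $P_{\alpha\beta}$, and $t$ is still reachable from all of $I$. So every bottom component inside $I$ contains $t$ and is good.

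By Lemma 1 and (M1), $\inf(\rho)$ is almost surely an end component under $(\alpha,\pi)$. It is almost surely fair by hypothesis, and it has only zero rewards because $f$ is almost surely finite. Thus $Z$ is reached almost surely. By Lemma 1 and (M3), some deterministic memoryless strategy reaches $Z$ almost surely from $v$, with expected reward at most $\mathbb E_v^{\alpha,\pi}[f]$. Let $\beta$ follow it outside $Z$, without mixing.

All bottom components of $P_{\alpha\beta}$ reachable from $v$ now lie in $Z$, where no reward is collected. Therefore $J_{\alpha\beta}(v)\le\mathbb E_v^{\alpha,\pi}[f]$. ∎

Call a simple pair $(\alpha^*,\beta^*)$ a *saddle point* if $J_{\alpha\beta^*}(v)\le J_{\alpha^*\beta}(v)$ for all simple $\alpha,\beta$ and all $v$.

**Proposition 1.** *Let $(\alpha^*,\beta^*)$ be a saddle point. Then the game and its snippet are determined at every $v$, both with value $J_{\alpha^*\beta^*}(v)$. In both, $\alpha^*$ is optimal, and if the value is finite then $\beta^*$ is fair from $v$ and optimal.*

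*Proof.* Put $y=J_{\alpha^*\beta^*}(v)$, so that $\max_\alpha J_{\alpha\beta^*}(v)=y=\min_\beta J_{\alpha^*\beta}(v)$. With $\pi_{\mathsf R}$ ranging over the strategies that are fair from $v$,

$$y\le\inf_{\pi_{\mathsf R}}\mathbb E_v^{\alpha^*,\pi_{\mathsf R}}[f]\le\sup_{\pi_{\mathsf V}}\inf_{\pi_{\mathsf R}}\mathbb E_v^{\pi_{\mathsf V},\pi_{\mathsf R}}[f]\le\inf_{\pi_{\mathsf R}}\sup_{\pi_{\mathsf V}}\mathbb E_v^{\pi_{\mathsf V},\pi_{\mathsf R}}[f]\le y .$$

The first inequality is Lemma 4. The last is trivial if $y=\infty$, and otherwise it is Lemma 3 applied to $\beta^*$. The snippet has the same simple strategies and the same $J$, so the argument applies to it unchanged. ∎

*A contraction.* To find a saddle point, we need bounds that hold for all simple pairs at once.

**Lemma 5.** *There is an integer $K\ge\max(4,n,\max r)$ such that, for all chains $P_{\alpha\beta}$:*

1. *every path without repeated vertices has probability at least $1/K$;*
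2. *if $W$ is closed and $U\subseteq W$ is reachable from all of $W$, then a play starting in $W$ has, in expectation, at most $K$ positions up to and including its first visit to $U$;*
3. *all finite numbers $J_{\alpha\beta}(v)$ are at most $K$, and two distinct ones, possibly from different pairs, differ by at least $K^{-2}$.*

*For rational games, such a $K$ is computable in polynomial time.*

*Proof.* Existence is clear, as there are finitely many simple pairs. For a rational game, put $B=\max(2nD,\max r)$ and $K=(2B)^{n+2}$.

Every row of $P_{\alpha\beta}$ has a common denominator at most $B$, which gives item 1. In item 2, each block of $n$ positions meets $U$ with conditional probability at least $B^{-n}$, so the expectation is at most $nB^n$. Taking $U$ to be the union of the bottom components bounds finite values of $J$ by $nB^{n+1}\le K$.

A finite $J_{\alpha\beta}(v)$ is either 0 or a coordinate of the solution of $(\mathrm{Id}-P_W)x=r|_W$. Here $P_W$ is the restriction of $P_{\alpha\beta}$ to the set $W$ of transient vertices reachable from $v$. Clearing denominators gives a nonsingular integer matrix whose rows have $\ell_1$-norm at most $2B$. By Cramer's rule, the denominator of $J_{\alpha\beta}(v)$ is at most $(2B)^n\le K$, which proves item 3. ∎

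Set $\delta=K^{-6}$ and $\lambda=\delta^{4n+2}$. Given a simple pair, assign to each vertex a level $\ell$, a stopping probability $\theta$ and an outcome $b$:

| vertex $v$ | $\ell(v)$ | $\theta(v)$ | $b(v)$ |
|---|---|---|---|
| $r(v)>0$ | $0$ | $\delta\, r(v)$ | $1$ |
| $r(v)=0$, committed | $1$ | $\delta^2$ | $1$ |
| any other | $2n+1-c(v)$ | $\delta^{2\ell(v)}$ | $c(v)\bmod 2$ |

Levels in the last row are at least 2, and $\lambda\le\theta(v)\le K\delta$. The outcome depends only on the level, and a set is good exactly when its least level has outcome 0. Let $z_{\alpha\beta}$ be the unique fixed point of the map

$$\Gamma_{\alpha\beta}(x)(v)=\theta(v)b(v)+(1-\theta(v))\sum_uP_{\alpha\beta}(v,u)\,x(u).\tag{1}$$

The next lemma shows that $z$ orders simple pairs in the same way as $J$, with a margin.

**Lemma 6.** *If $J_{\alpha\beta}(v)<J_{\alpha'\beta'}(v)$, then $z_{\alpha\beta}(v)+K^{-9}\le z_{\alpha'\beta'}(v)$.*

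*Proof.* Fix one pair and omit the subscripts. Run its chain forever and, given the play, mark each position $k$ independently with probability $\theta(\rho_k)$. Then $z(v)$ is the probability that the first mark has outcome 1.

Suppose first that the play starts in a bottom component, and let $t$ be a vertex of least level $\ell$ in it. The number of visits to $t$ until one is marked has mean $1/\theta(t)$. By Lemma 5(2), the expected number of positions up to and including the first mark is therefore at most $K/\theta(t)$. A position of level above $\ell$ is marked with probability at most $\delta^{2\ell+2}$. Hence

$$\Pr(\text{the first mark has level}>\ell)\le\frac{K\delta^{2\ell+2}}{\theta(t)}\le\begin{cases}K\delta&\text{if }\ell=0,\\ K\delta^2&\text{if }\ell\ge1.\end{cases}\tag{2}$$

Now let $J(v)<\infty$, and let $N$ be the first position in a bottom component, so that $\mathbb E_v[N]\le K$. All reachable bottom components are good. The first mark can thus have outcome 1 only if one of three events occurs:

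- some position of level 0 is marked, which has probability at most $\delta J(v)$;
- some position of positive level before $N$ is marked, which has probability at most $K\delta^2$;
- the first mark from $N$ onwards is not at the least level of its component, which by (2) has probability at most $K\delta^2$.

So $z(v)\le\delta J(v)+2K\delta^2$. For a lower bound, count only first marks of level 0:

$$\begin{aligned}z(v)&\ge\mathbb E_v\Big[\sum_k\delta\, r(\rho_k)\Big(1-\sum_{j<k}\theta(\rho_j)\Big)\Big]\\&=\delta J(v)-\delta\,\mathbb E_v\Big[\sum_{j<N}\theta(\rho_j)J(\rho_{j+1})\Big]\;\ge\;\delta J(v)-K^3\delta^2 .\end{aligned}$$

The equality uses the Markov property and the absence of rewards from $N$ onwards. We have shown that

$$|z(v)-\delta J(v)|\le K^3\delta^2=K^{-9}\qquad\text{if }J(v)<\infty.\tag{3}$$

If $J(v)=\infty$, a path without repetitions leads from $v$ to a bottom component that is not good. The play follows this path, with no mark before its last vertex, with probability at least $(1-nK\delta)/K$. The least level of the component has outcome 1, so (2) gives

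$$z(v)\ge\frac{(1-nK\delta)(1-K\delta)}{K}\ge\frac1{2K}\qquad\text{if }J(v)=\infty.\tag{4}$$

Finally, compare the two pairs. If both values of $J$ are finite, Lemma 5(3) and (3) give a gap of at least $K^{-8}-2K^{-9}$. If the larger is infinite, (3) and (4) give a gap of at least $1/(2K)-K^{-5}-K^{-9}$. Both are at least $K^{-9}$, since $K\ge4$. ∎

We can now prove the main result.

**Theorem 2.** *Consider a polytopal game with a live-parity condition.*

1. *The game and its snippet are determined at every vertex and have the same values in $[0,\infty]$.*
2. *There are simple strategies $\alpha^*$ and $\beta^*$ such that $\alpha^*$ is optimal from every vertex, and $\beta^*$ is fair and optimal from every vertex of finite value.*
3. *If the game is rational, then $\alpha^*$, $\beta^*$ and all values can be computed exactly in deterministic polynomial time.*

*In particular, this holds for the strong and weak masking games of any two finite PTSs. For rational probabilities, the time is polynomial in the binary size of $A$, $A'$, $\mathsf m$ and the condition.*

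*Proof.* By Proposition 1, it suffices to produce a saddle point. The right-hand side of (1) depends only on the move and the mode selected at $v$. Let $\Gamma(x)(v)$ be its maximum over these choices if $v\in V_{\mathsf V}$, and its minimum if $v\in V_{\mathsf R}$. Then $\Gamma$ maps $[-1,1]^V$ into itself and is a max-norm contraction with factor $1-\lambda$.

Let $\varepsilon=\lambda K^{-9}/4$. Take $x$ within distance $\varepsilon/2$ of the fixed point of $\Gamma$, so that $\|\Gamma(x)-x\|_\infty\le\varepsilon$. Let $\alpha^*$ and $\beta^*$ make the choices that attain $\Gamma(x)$. For all simple $\alpha$ and $\beta$ we have, coordinatewise,

$$\Gamma_{\alpha^*\beta}(x)\ge\Gamma(x)\ge x-\varepsilon,\qquad\Gamma_{\alpha\beta^*}(x)\le\Gamma(x)\le x+\varepsilon .$$

Let $m=\max_v\big(x(v)-z_{\alpha^*\beta}(v)\big)$. If $m>0$, the inequalities on the left give $m\le\varepsilon+(1-\lambda)m$. So in every case $z_{\alpha^*\beta}\ge x-\varepsilon/\lambda$. Symmetrically, $z_{\alpha\beta^*}\le x+\varepsilon/\lambda$. Therefore

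$$z_{\alpha\beta^*}\le z_{\alpha^*\beta}+K^{-9}/2 .$$

By Lemma 6, no vertex satisfies $J_{\alpha^*\beta}(v)<J_{\alpha\beta^*}(v)$. Thus $(\alpha^*,\beta^*)$ is a saddle point, which proves items 1 and 2.

For a rational game, $\log(1/\lambda)$ and $\log(1/\varepsilon)$ are $O(n\log K)$, hence polynomial. Once the mode at $v$ is fixed, $\theta(v)$ and $b(v)$ are constants, and optimizing (1) amounts to optimizing $\sum_ue(u)x(u)$ over $e\in X_v$. So $\Gamma(x)$ and the choices attaining it are computable exactly by linear programming. Theorem 1 then yields $x$, and with it $\alpha^*$ and $\beta^*$, in polynomial time. The values $J_{\alpha^*\beta^*}$ are obtained by inspecting the bottom components of one Markov chain and solving a linear system. The last claim follows from Lemma 2. ∎

Under transition fairness, deciding whether a strong masking game has $\mathrm{val}(v_0)\ge\kappa$ for a given rational $\kappa$ is consequently P-complete. For hardness, take two labelled transition systems without faults, add a loop with a fresh label to every state, and let $\mathsf m=1$. If the systems are bisimilar, the value is infinite. Otherwise the Refuter can force $v_{\rm err}$ within $|S||S'|$ challenges, and doing so is fair. Bisimilarity is P-hard [6].

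*Almost-sure failure.* Under transition fairness, a masking game or its snippet is *almost-sure failing* if $v_{\rm err}$ is reached with probability 1 from $v_0$, for every Verifier strategy and every Refuter strategy that is fair from $v_0$. The implication from (ii) to (i) below is the question left open in [12].

**Theorem 3.** *For a strong or weak masking game with transition fairness, the following are equivalent:*

- *(i) the game is almost-sure failing;*
- *(ii) its snippet is almost-sure failing;*
- *(iii) the MDP $(X_v)_v$ has no fair end component reachable from $v_0$ other than $\{v_{\rm err}\}$.*

*When they hold, the Refuter has a deterministic memoryless strategy that is fair and optimal from $v_0$. For rational probabilities, it is computable in polynomial time.*

*Proof.* Suppose the Refuter plays fairly in either game. By Lemma 1 and (M1), $\inf(\rho)$ is almost surely a fair end component of $(X_v)_v$ reachable from $v_0$. So (iii) implies both (i) and (ii).

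Conversely, let $I\ne\{v_{\rm err}\}$ be such a component. Since $v_{\rm err}$ is absorbing, $v_{\rm err}\notin I$. Let the Refuter choose uniformly among all successors. This strategy is fair by Lemma 1 and (M1), because every end component of the resulting MDP is closed under live successors. Let the Verifier follow a shortest path to $I$ with extreme moves, and then play extreme moves supported in $I$. The set $I$ is reached with positive probability and, being fair, is never left. Both strategies are available in both games, so (i) and (ii) fail.

Every play that reaches $v_{\rm err}$ is fair. Under (i), a Refuter strategy is therefore fair from $v_0$ exactly when it reaches $v_{\rm err}$ almost surely against every opponent. This is fairness for the live-parity condition with $L=\emptyset$, $c(v_{\rm err})=0$ and $c=1$ elsewhere, for which simple strategies are deterministic. Apply Theorem 2 to this condition. The value is finite, since against the uniform strategy the Verifier faces a finite MDP whose only reachable end component is $\{v_{\rm err}\}$. ∎

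Thus Theorems 2 and 3 recover the conclusion of [12, Thm. 3] at every initial pair from which the snippet is almost-sure failing.

*Rare faults.* Often a fault probability is only known to be small. One run of the algorithm then gives the value for all small probabilities. The argument rests on the stability of signs near zero, as in Blackwell optimality [9].

**Theorem 4.** *Let the transition probabilities of $A$ and $A'$ be polynomials in $q$, given by full lists of rational coefficients, that define PTSs for all sufficiently small $q>0$. Fix a live-parity condition on the strong masking game. In polynomial time one can compute a rational $q_0>0$ and a function $\varphi$, either rational or constantly $\infty$, such that $\mathrm{val}(v_0)=\varphi(q)$ for all $q\in(0,q_0]$.*

*Proof.* Each coupling polytope has the form $\{w\ge0\mid Tw=d(q)\}$, where $T$ is a constant totally unimodular matrix of full row rank. Each basis gives a basic solution whose entries are polynomials in $q$, and the extreme couplings are the nonnegative basic solutions. We describe simple strategies by bases and modes, so that the descriptions do not depend on $q$. Consider these polynomials:

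- the transition probabilities, their differences, and the entries of all basic solutions;
- for each pair of descriptions and each $W\subseteq V$, the determinant $h$ of $\mathrm{Id}-P_W$ and the Cramer numerators $g$ of the system $(\mathrm{Id}-P_W)x=r|_W$;
- the cross-differences $g_1h_2-g_2h_1$ of these.

Clear denominators and expand the determinants. The sum of the absolute values of the coefficients is submultiplicative. Hence each listed polynomial is a positive multiple of an integer polynomial whose coefficients have absolute value at most $2^k$, for a computable $k\ge1$ polynomial in the input size. Put $q_0=2^{-k-1}$. On $(0,q_0]$, the lowest term of any such nonzero polynomial dominates the sum of the others. So all listed polynomials have constant sign there.

Consequently the feasible bases, the supports of the moves, the finiteness of each $J_{\alpha\beta}(v)$ and the order among these numbers are constant on $(0,q_0]$. Compute a saddle point at $q_0$ as in Theorem 2, and choose a basis for each of its couplings. This description is a saddle point on the whole interval. By Proposition 1, the value is $J_{\alpha^*\beta^*}(v_0)$ throughout. It is $\infty$, 0, or a quotient of two determinants of polynomial matrices, which can be computed in polynomial time. ∎

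When $\varphi$ is finite and nonzero, the lowest terms of its numerator and denominator give the exact asymptotics of the measure as $q\to0$.

## 5 Fairness on Action Labels

A *Streett condition* is a list of pairs $(E_i,G_i)$ of sets of vertices. A set $I$ is fair if it meets $G_i$ whenever it meets $E_i$, and again a play $\rho$ is fair if $\inf(\rho)$ is. *Action fairness* has one such pair for each label $a$. The set $G_a$ consists of the challenges labelled $a$, and $E_a$ consists of the pairs of states where such a challenge is available.

**Theorem 5.** *Strong and weak masking games with a Streett condition of $k$ pairs are determined. For rational probabilities, $\mathrm{val}(v_0)$ is computable in time $2^{O(k\log k)}$ times a polynomial, and deciding $\mathrm{val}(v_0)\ge\kappa$ is NP-complete. Hardness holds for the strong game with action fairness, even for a fixed two-state nominal model and only Dirac distributions.*

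*Proof.* The condition is recognized by a deterministic parity automaton with $2^{O(k\log k)}$ states [22]. Theorem 2, applied to the product, gives determinacy and the time bound. Let $(\alpha^*,\beta^*)$ be the saddle point of the product.

*Membership.* For a simple Verifier strategy $\alpha$ of the original game, let $y_\alpha$ be the infimum of $\mathbb E_{v_0}^{\alpha,\pi}[f]$ over the $\pi$ that are almost surely fair against $\alpha$. Clearly $y_\alpha\le\mathrm{val}(v_0)$.

This number is computable in polynomial time. In the MDP obtained by fixing $\alpha$, the union $Z$ of the fair end components with zero rewards is computable in polynomial time [15, 13]. As in Lemma 4, every such $\pi$ with finite expected payoff reaches $Z$ almost surely. Conversely, inside a maximal such component, choosing uniformly among the moves that stay in it is fair and costs nothing. So $y_\alpha$ is the minimum in (M3), or $\infty$ if $Z$ cannot be reached almost surely. Simple strategies have polynomial size, so it remains to show that $y_\alpha\ge\mathrm{val}(v_0)$ for some $\alpha$.

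For small $\eta>0$, play the following game on the snippet. At each visit to a vertex $v$, the Verifier wins outright with probability $\eta r(v)$. She also wins all unfair plays. Let $w_\eta$ be the value of this game at $v_0$. She has a Rabin objective in a finite turn-based stochastic game, and hence a deterministic memoryless optimal strategy [13]. Some $\alpha$ is therefore optimal for arbitrarily small $\eta$. For those $\eta$, the union bound gives $w_\eta\le\eta y_\alpha$.

If she plays $\alpha^*$ instead, the Refuter faces a finite MDP with a parity objective on the product. There he has a deterministic memoryless optimal reply [13]. Thus $w_\eta\ge\min_\beta w_\eta(\beta)$, where $w_\eta(\beta)$ is her winning probability under $\alpha^*$ and a simple strategy $\beta$ of the product. If $J_{\alpha^*\beta}(v_0)=\infty$, then $w_\eta(\beta)$ is at least the probability of reaching a bottom component that is not good, which is positive and independent of $\eta$. Otherwise, dominated convergence gives

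$$\frac{w_\eta(\beta)}{\eta}=\frac1\eta\,\mathbb E_{v_0}^{\alpha^*,\beta}\Big[1-\prod_j(1-\eta r(\rho_j))\Big]\longrightarrow J_{\alpha^*\beta}(v_0)\qquad(\eta\to0).$$

Hence $y_\alpha\ge\liminf_{\eta\to0}w_\eta/\eta\ge\min_\beta J_{\alpha^*\beta}(v_0)=\mathrm{val}(v_0)$.

*Hardness.* We adapt Emerson and Jutla's reduction for Rabin conditions [17], using defender's forcing [19] to leave the choice of literals to the Verifier. Fix a 3-CNF formula. The nominal model has an initial state $s$, a second state $p$, and transitions

$$s\xrightarrow{a}s,\qquad s\xrightarrow{a}p,\qquad p\xrightarrow{a}p,\qquad p\xrightarrow{g}p .$$

The implementation has an initial state $h$, a state $\top$, and a state for each clause $C$ and each literal $l$. With fault labels $F$ and $F_l$, its transitions are

$$h\xrightarrow{F}C,\qquad C\xrightarrow{a}l\ \ (l\in C),\qquad l\xrightarrow{F_l}h,\qquad l\xrightarrow{F_{\neg l}}\top,\qquad\top\xrightarrow{g'}\top,$$

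together with $a$-transitions to $\top$ from $h$, from every literal and from $\top$. The labels $g,g'\in\Sigma$ have weight 1, and all others have weight 0.

Exactly the challenges labelled $g$ or $g'$ cannot be answered. So the payoff is 1 if $v_{\rm err}$ is reached, and 0 otherwise. Once $p$ or $\top$ is entered, one of these labels stays available, and a fair play reaches $v_{\rm err}$. A fair play of payoff 0 therefore keeps the nominal model in $s$ and cycles through $h$, a clause and a literal. In such a play $F_{\neg l}$ is available at $l$ but is challenged only at $\neg l$. Hence the set of literals visited infinitely often is closed under negation.

Suppose the formula has a satisfying assignment. The Verifier answers each $a$-transition of the implementation by moving to $p$. At a clause, she answers a nominal $a$-transition with a true literal. A fair play of payoff 0 would then visit only true literals, which is impossible. The Refuter does have a fair strategy, namely the uniform one, so the value is 1.

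Suppose the formula is unsatisfiable. Consider the graph game in which the Refuter repeatedly picks a clause and the Verifier picks one of its literals. He wins if the set of literals picked infinitely often is closed under negation. Her objective is a Rabin condition, so either she has a memoryless winning strategy or he has a winning strategy [29]. By unsatisfiability, each of her memoryless strategies picks complementary literals in two clauses, and it loses when he alternates between these clauses. So he has a winning strategy.

He follows it in the masking game by challenging $h\xrightarrow{F}C$ at $h$, then $s\xrightarrow{a}s$ at the clause, and then $l\xrightarrow{F_l}h$ at the literal. Every resulting play is action-fair and has payoff 0, so the value is 0. Thus $\mathrm{val}(v_0)\ge1$ exactly when the formula is satisfiable. ∎

## 6 Related Work

The masking game and the milestone measure are due to Castro et al. [12]. They build on the same authors' theory of finite games that stop under fairness [11]. Castro and D'Argenio [10] later introduced polytopal games without fairness and placed the associated decision problems in NP ∩ coNP. With $L=\emptyset$ and $c=0$, Theorem 2 solves their games with nonnegative total rewards in polynomial time.

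The closest algorithmic work is that of Suilen and Pérez [27]. They combine Theorem 1 with linear programming to solve discounted $(s,a)$-rectangular robust MDPs and to compute discounted bisimulation metrics. We evaluate $\Gamma$ in the same way. Our contribution is the reduction of an undiscounted, possibly infinite reward under a fairness constraint to a single contraction. Asadi et al. [3] study parity probabilities in robust MDPs, and Almagor et al. [1] minimize expected cost in MDPs under a sure parity constraint.

Chatterjee and Fijalkow [14] encode priorities by stopping probabilities for parity games, and Berthon et al. [8] do so for stochastic parity games. Lemma 6 adds two levels to this scheme, one for commitments and one from which the expected reward is read off to first order.

Strong transition fairness has been studied for $\omega$-regular objectives [7, 23], and for mean-payoff and energy objectives in games without chance [2]. Our two modes are a stochastic counterpart of the strategy templates of Sağlam and Schmuck [23]. A jump to NP-completeness when liveness concerns groups of edges is known for games without chance or rewards [24]. Theorem 5 shows that it also occurs for the masking measure.

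## 7 Concluding remarks

We have shown that the masking measure of any two explicitly given finite PTSs with rational probabilities can be computed exactly in polynomial time. This holds for strong and weak answers and for every live-parity condition, whether or not the implementation eventually fails. Almost-sure failure itself depends only on the extreme couplings. For fairness on action labels, the threshold problem is NP-complete.

The running times rely on Theorem 1, whereas the results on determinacy, optimal strategies and almost-sure failure do not. Our bound counts bit operations and uses very small stopping probabilities, so we claim neither a strongly polynomial algorithm nor a practical one. Finding either remains open, as does extending the algorithm to milestones of both signs.
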